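\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Cb}{\mathcal{C}_{\rm b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\seq}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
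\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Classical super-solutions and smooth stationary policies for degenerate controlled jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discounted optimal control of a jump-diffusion with bounded Lipschitz coefficients and a $\mathcal C^1$ diffusion matrix, with no ellipticity. By LP duality, the value function is the supremum of the classical sub-solutions of the Hamilton-Jacobi-Bellman equation. When the L\'evy measure is finite, we prove that it is also the pointwise infimum of the classical super-solutions, and that smooth stationary randomized feedback policies are nearly optimal for any given initial law. For a general L\'evy measure with square-integrable jumps we obtain both conclusions uniformly on compact sets, provided that at every point the diffusion matrix is non-zero for some control. The proofs rest on barriers for generic switching surfaces and on a counting argument that keeps the state from sliding along their repelling part.
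\end{abstract}

\section{Introduction}

The linear programming (LP) approach to stochastic control replaces the controlled process by its occupation measure. The feasible points of the dual program are the classical sub-solutions of the Hamilton-Jacobi-Bellman (HJB) equation, and each of them certifies a lower bound for the value function $V$. This paper is about upper bounds. We ask whether $V$ is also the infimum of the classical \emph{super}-solutions, and whether the value of the LP can be approached by a feedback that is a smooth function of the current state alone. The two questions go together, since a strict super-solution yields a randomized feedback by a partition of unity, as in Artstein's theorem on stabilization \cite{artstein}.

The lower bounds are well understood. Fleming and Vermes \cite{fv} proved that $V$ is the supremum of the smooth sub-solutions in the diffusion case. Buckdahn et al \cite{bgq} used Krylov's regularization \cite{krylov2000} for this purpose, and Serrano \cite{serrano} treated jump-diffusions. That method relies on the convexity of the set of sub-solutions, which super-solutions do not share. From above, Barles and Jakobsen \cite{bj} approximate $V$ by a minimum of finitely many smooth functions. The creases of such a minimum cannot always be removed by uniform approximation, see Example \ref{ex1}.

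On the primal side, Bhatt and Borkar \cite{bb} and Kurtz and Stockbridge \cite{ks} obtain from the LP a measurable randomized feedback for which \emph{some} solution of the closed-loop martingale problem is optimal; see also Athreya et al \cite{abg}. If the noise is degenerate, the same feedback may have other solutions with a larger cost. For non-degenerate diffusions, smooth feedbacks are nearly optimal, see Krylov \cite[Chapter 5]{krylov80} and Pradhan and Y\"uksel \cite{py}. The general results known to us in the degenerate case give up stationarity or continuity. Krylov \cite[Section 5.2]{krylov80} lets the control depend on time and on an auxiliary Brownian motion. Bokanowski et al \cite[Proposition 4.11]{bcsw} obtain Lipschitz policies after discretizing time. For deterministic systems, the patchy feedbacks of Bressan and Priuli \cite{bp} are discontinuous.

We assume that the coefficients are bounded and Lipschitz, that the diffusion matrix is $\mathcal C^1$ in the state, and that the jumps are square-integrable. We answer both questions affirmatively in two cases. The first is that of a finite L\'evy measure, which includes diffusions, and here the degeneracy is arbitrary (Theorem \ref{main}). In the second the L\'evy measure may be infinite, and at each point some control produces Brownian noise in at least one direction (Theorem \ref{uniform}). In this case the approximation is uniform on compact sets, even if that direction has no bearing on the cost. We do not settle the remaining case, in which the L\'evy measure is infinite and all diffusion matrices vanish at some point, and we obtain no rates.

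Section 2 contains the setting and the statements. In Section 3 we construct barriers for generic switching surfaces and prove Theorem \ref{uniform}. In Section 4 we show that the only loss in gluing two policies comes from sliding along a repelling surface. In Section 5 we remove this sliding and prove Theorem \ref{main}.

\section{Optimal control problem and smooth policies}

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and let $\tilde{\mathcal N}$ be a compensated Poisson random measure with L\'evy measure $\nu$ on $E=\R^N\setminus\set0$. Let $U$ be a compact metric space. A control is a predictable $U$-valued process $u$, and $X^{x,u}$ denotes the solution of
\[
dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dW_t+\int_E\eta(X_{t-},u_t,z)\,\tilde{\mathcal N}(dz,dt),\qquad X_0=x.
\]
Given a discount rate $c>0$ and a running cost $h$, the value function is
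\[
V(x):=\inf_u\ \Exp\int_0^\infty e^{-ct}h(X^{x,u}_t,u_t)\,dt .
\]
The following conditions are in force throughout the paper.
\begin{enumerate}
\item[(A1)] The functions $b,\sigma,h$ are bounded and continuous on $\R^N\times U$, and Lipschitz in $x$ uniformly in $u$.
\item[(A2)] The function $\eta$ is Borel and continuous in $u$, and there is $k\in L^2(\nu)$ such that
\[
\abs{\eta(x,u,z)}\le k(z),\qquad \abs{\eta(x,u,z)-\eta(y,u,z)}\le k(z)\abs{x-y}.
\]
\item[(A3)] The function $\sigma(\cdot,u)$ is of class $\mathcal C^1$ for every $u\in U$.
\end{enumerate}
We write $\abs{\cdot}_0$ for the supremum norm, and $\Cb^j$ for the space of $\mathcal C^j$ functions on $\R^N$ whose derivatives of orders $0,\dots,j$ are bounded. The space of bounded uniformly continuous functions is denoted by BUC. For $f\in\Cb^2$ and $u\in U$ put
\begin{align*}
L^uf(x)&:=\seq{b(x,u),Df(x)}+\tfrac12\Tr[\sigma\sigma^*(x,u)D^2f(x)]\\
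&\qquad+\int_E\set{f(x+\eta(x,u,z))-f(x)-\seq{\eta(x,u,z),Df(x)}}\nu(dz),\\
\calR^uf&:=L^uf+h(\cdot,u)-cf .
\end{align*}
The HJB equation is $\sup_u\set{-\calR^uf}=0$. A function $f\in\Cb^2$ is a \emph{classical sub-solution} if $\min_u\calR^uf\ge0$ on $\R^N$, and a \emph{classical super-solution} if $\min_u\calR^uf\le0$ on $\R^N$.

For a probability measure $m$ on $\R^N$, the LP problem is to minimize $\int h\,d\mu$ over the set $\calM(m)$ of finite positive measures $\mu$ on $\R^N\times U$ such that
\begin{equation}\label{lp}
\int(cf-L^uf)(y)\,\mu(dy,du)=\int f\,dm\qquad\text{for all }f\in\Cb^2 .
\end{equation}

\begin{definition}
A \emph{smooth policy} $\kappa$ consists of finitely many points $u_1,\dots,u_n\in U$ and weights $\kappa_1,\dots,\kappa_n\in\Cb^\infty$ with $\inf\kappa_i>0$ and $\sum_i\kappa_i=1$. We set $L^\kappa:=\sum_i\kappa_iL^{u_i}$, and define $h^\kappa$, $\calR^\kappa$ and other averaged quantities in the same way.
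\end{definition}

The cost of a solution $X$ of the martingale problem for $L^\kappa$ is $\Exp\int_0^\infty e^{-ct}h^\kappa(X_t)\,dt$. Solutions exist by \cite[Section 4.5]{ek}. If $\calR^\kappa f\le0$, then $f$ is a classical super-solution, and by Dynkin's formula every solution starting from $x$ costs at most $f(x)$.

When $\Lambda:=\nu(E)$ is finite, the closed-loop process is the pathwise unique strong solution of the following system. Put $\hat b:=b-\int_E\eta\,d\nu$. Between the jump times of a Poisson process of rate $\Lambda$, which we call \emph{ticks},
\begin{equation}\label{closed}
dX_t=\sum_i\kappa_i(X_t)\hat b(X_t,u_i)\,dt+\sum_i\sqrt{\kappa_i(X_t)}\,\sigma(X_t,u_i)\,dW^i_t,
\end{equation}
where the $W^i$ are independent Brownian motions. The coefficients of \eqref{closed} are Lipschitz. At a tick $t$, an independent uniform variable selects the index $i$ with probability $\kappa_i(X_{t-})$, and $X$ jumps by $\eta(X_{t-},u_i,z)$, where $z$ is an independent mark with law $\nu/\Lambda$. We write $\calJ^\kappa(x)$ for the cost from $x$. The occupation measure for the initial law $m$ is
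\[
\gamma^{m,\kappa}:=\Exp\int_0^\infty e^{-ct}\sum_i\kappa_i(X_t)\,\delta_{(X_t,u_i)}\,dt\ \in\calM(m).
\]
We can now state the results.

\begin{theorem}\label{main}
Assume (A1)--(A3) and $\nu(E)<\infty$. For every probability measure $m$ on $\R^N$ and every $\eps>0$ there are a smooth policy $\kappa$ and a function $f\in\Cb^\infty$ such that
\[
\calR^\kappa f\le0,\qquad V\le\calJ^\kappa\le f,\qquad \int f\,dm\le\int V\,dm+\eps .
\]
In particular, for every $x\in\R^N$,
\[
\sup_{f\ \text{classical sub-solution}}f(x)\;=\;V(x)\;=\inf_{f\ \text{classical super-solution}}f(x).
\]
\end{theorem}

\begin{theorem}\label{uniform}
Assume (A1)--(A3), and suppose that for every $x\in\R^N$ there is $u\in U$ with $\sigma(x,u)\ne0$. For every compact $K\subset\R^N$ and every $\eps>0$ there are a smooth policy $\kappa$ and a function $f\in\Cb^2$ such that $\calR^\kappa f\le0$ on $\R^N$ and $V\le f\le V+\eps$ on $K$. Hence every solution of the martingale problem for $L^\kappa$ starting from $x\in K$ costs at most $V(x)+\eps$.
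\end{theorem}

\begin{corollary}\label{hull}
Assume (A1)--(A3) and $\nu(E)<\infty$. Then $\calM(m)$ is the weakly closed convex hull of the measures $\gamma^{m,\kappa}$, where $\kappa$ ranges over the smooth policies. Every extreme point of $\calM(m)$ is a weak limit of such measures.
\end{corollary}

The next two examples show that Theorem \ref{main} cannot be made locally uniform, and that randomization is needed. In both, $N=1$, $c=1$, $U=[-1,1]$ and $dX_t=u_t\,dt$.

\begin{example}\label{ex1}
Let $h(x)=(1-\abs x)^+$. Then $V(x)=e^{\abs x-1}-\abs x$ on $[-1,1]$, and a super-solution satisfies $f+\abs{f'}\ge h$. Super-solutions converging to $V$ uniformly on $[-1,1]$ would have critical points tending to $0$. This would give $e^{-1}=V(0)\ge h(0)=1$, which is false. If we append a Brownian motion as a second coordinate, with no effect on the first one or on the cost, then Theorem \ref{uniform} applies and the obstruction disappears.
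\end{example}

\begin{example}
Let $h(x,u)=(\abs x\wedge1)+1-u^2$. Fast oscillation gives $V(0)=0$. Under a non-randomized Lipschitz stationary feedback the trajectory from $0$ is monotone, so $\abs{X_t}=\int_0^t\abs{u_s}ds$. Its cost is at least $e^{-2}\big(\int_0^1(1-\abs{u_t})\,dt+\abs{X_1}\big)=e^{-2}$.
\end{example}

\section{Krylov regularization and thin sets}

In this section $\nu$ may be infinite. The first lemma is known, see \cite{krylov2000,jklc,serrano}. We recall the argument because we need it for uniformly continuous costs.

\begin{lemma}\label{krylov}
Assume (A1) and (A2), except that $h$ need only be uniformly continuous in $x$, uniformly in $u$. Then $V$ is a uniform limit of classical sub-solutions in $\Cb^\infty$. If $U$ is a single point, $V$ is also a uniform limit of classical super-solutions in $\Cb^\infty$.
\end{lemma}

\begin{proof}
Let $V^\delta$ be the value function of the problem in which $b,\sigma,\eta,h$ are evaluated at $X_t+y_t$, where $\abs{y_t}\le\delta$ is an additional control. The usual $L^2$ stability estimate shows that $V^\delta\in{\rm BUC}$ and that $V^\delta\to V$ uniformly. For constant $(u,y)$, dynamic programming gives
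\[
V^\delta(x-y)\le\Exp\Big[\int_0^te^{-cs}h(X_s^{x,u},u)\,ds+e^{-ct}V^\delta(X^{x,u}_t-y)\Big].
\]
Integrate in $y$ against a mollifier supported in $\set{\abs y\le\delta}$ and differentiate at $t=0$. This shows that the mollification of $V^\delta$ is a sub-solution. For the last assertion, replace $h$ by $-h$.
\end{proof}

Every classical super-solution $f$ satisfies $f\ge V$. Indeed, let $f_-$ be a classical sub-solution. At a maximum point of $f_--f-\delta(1+\abs x^2)^{1/2}$, choose $u$ with $\calR^uf\le0$. At that point $c(f_--f)\le L^u(f_--f)\le C\delta$. Hence $f_-\le f$ everywhere, and Lemma \ref{krylov} gives the claim. The lemma and \eqref{lp} also give
\begin{equation}\label{weak}
\int h\,d\mu\ge\int V\,dm\qquad\text{for all }\mu\in\calM(m).
\end{equation}

For a constant control $u\in U$, a number $\lambda>0$ and a bounded Borel function $g$, let
\[
T^u_\lambda g(x):=\Exp\int_0^\infty e^{-(c+\lambda)t}\big[h(X^{x,u}_t,u)+\lambda g(X_t^{x,u})\big]dt .
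\]
By the last part of Lemma \ref{krylov}, for $g\in{\rm BUC}$ and $\eps>0$ there is $\phi\in\Cb^\infty$ with
\begin{equation}\label{piece}
\abs{\phi-T^u_\lambda g}_0\le\eps,\qquad \calR^u\phi\le\lambda(\phi-g).
\end{equation}
Fix a dense sequence $(\bar u_i)$ in $U$. The map $g\mapsto\min_{i\le n}T_n^{\bar u_i}g$ is a monotone contraction on the bounded Borel functions. Let $V_n$ be its fixed point.

\begin{lemma}\label{poisson}
We have $V_n\in{\rm BUC}$, and $\limsup_n\sup_K(V_n-V)\le0$ for every compact set $K$.
\end{lemma}

\begin{proof}
Add an independent Poisson process of rate $n$ to the filtration. By discrete-time dynamic programming, $V_n$ is the infimum of the cost over the controls with values in $\set{\bar u_1,\dots,\bar u_n}$ that change only at its jump times. The estimate $\Exp\abs{X^{x,u}_t-X^{y,u}_t}^2\le e^{Ct}\abs{x-y}^2$ gives a modulus of continuity common to all $V_n$. It is therefore enough to treat a single point.

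Every control is a limit, in $e^{-t}dt\otimes\Prob$-measure, of step controls taking finitely many values $\bar u_i$, see \cite[Section 3.2]{krylov80}. Such a step control is in turn the limit in measure, as $n\to\infty$, of the controls obtained by sampling it at the Poisson times. By Gronwall's inequality and dominated convergence, the cost is continuous under convergence in measure.
\end{proof}

By \eqref{piece}, $V_n$ is close to a minimum of smooth functions, each of which is nearly a super-solution where it is the smallest. This is a variant of the construction in \cite{bj}. The difficulty lies on the set where two of these functions agree.

\begin{definition}
Let $u\in U$ and $\eps>0$. A compact set $K\subset\R^N$ is \emph{$(u,\eps)$-thin} if there is a \emph{barrier} $\zeta\in\Cb^2$ such that
\[
\abs\zeta_0\le\eps,\qquad L^v\zeta\le\eps\ \text{ on $\R^N$ for all }v\in U,\qquad L^u\zeta<-1\ \text{ on }K .
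\]
It is \emph{$u$-thin} if it is $(u,\eps)$-thin for every $\eps>0$.
\end{definition}

Since $L^u\zeta$ is continuous, a barrier for $K$ also serves for a neighborhood of $K$. For $\eps\le1/2$, the union of two $(u,\eps)$-thin sets is $(u,4\eps)$-thin, with barrier $2(\zeta_1+\zeta_2)$.

\begin{lemma}\label{transversal}
Let $G\in\mathcal C^1(\R^N)$. If $G=0$ and $\sigma(\cdot,u)^*DG\ne0$ on a compact set $K$, then $K$ is $u$-thin.
\end{lemma}

\begin{proof}
We may assume that $G$ has compact support. Let $G_r$ be its mollification at scale $r$ with an even kernel. There is $\omega=\omega(r)\ge r$, tending to $0$ with $r$, such that
\[
\abs{G_r-G}_0\le r\omega,\qquad\abs{DG_r-DG}_0\le\omega,\qquad\abs{D^2G_r}_0\le\omega/r .
\]
In particular $\abs{L^vG_r}_0\le C\omega/r$. Put $\delta=r\omega$ and $F(s)=-\delta\sqrt{\delta^2+s^2}$. The function $F$ is concave, $\abs{F'}\le\delta$, and $F''\le-1/3$ on $[-\delta,\delta]$. Using concavity in the integral term, we get
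\[
L^v[F(G_r)]\le F'(G_r)L^vG_r+\tfrac12F''(G_r)\abs{\sigma(\cdot,v)^*DG_r}^2 .
\]
The right side is at most $C\omega^2$ everywhere. For $v=u$ and small $r$, it is bounded above on $K$ by a negative constant independent of $r$. Also $\abs{F(G_r)}_0\le C\delta$. A fixed multiple of $F(G_r)$ is therefore the required barrier when $r$ is small.
\end{proof}

The next lemma removes the transversality assumption for generic surfaces.

\begin{lemma}\label{generic}
For each $u\in U$ there is a residual subset $\calG_u$ of the Banach space $\Cb^2$ with the following property. If $w\in\calG_u$, then every compact subset of $\set{w=0,\ \sigma(\cdot,u)\ne0}$ is $u$-thin.
\end{lemma}

\begin{proof}
The open set $\set{\sigma(\cdot,u)\neq0}$ is covered by the interiors of countably many closed balls, on each of which some entry $\varsigma_l$ of some column $\varsigma$ of $\sigma(\cdot,u)$ does not vanish. It suffices to treat one such ball $B$. For $w\in\Cb^2$ put
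\[
G_w:=\seq{\varsigma,Dw},\qquad H_w:=\seq{\varsigma,DG_w}.
\]
By (A3), $G_w$ is $\mathcal C^1$, and $w\mapsto H_w$ is continuous from $\Cb^2$ to $\mathcal C(B)$. Hence the set
\[
\mathcal O_\eps:=\set{w\in\Cb^2:\ B\cap\set{H_w=0}\text{ is $(u,\eps)$-thin}}
\]
is open. We show that it is dense.

Fix $w\in\Cb^2$ and $a>0$. For $r\le1$, the function $w_r:=w-ar^2\sin(x_l/r)$ is within $3a$ of $w$ in $\Cb^2$, and
\[
H_{w_r}=H_w+a\varsigma_l^2\sin(x_l/r)+O(r).
\]
Given $\delta>0$, choose a smooth compactly supported function $q$ within $\delta/2$ of $-H_w/(a\varsigma_l^2)$ on $B$. For small $r$ we have $\abs{\sin(x_l/r)-q(x)}\le\delta$ on $B\cap\set{H_{w_r}=0}$. Take a smooth $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$ and set
\[
p(x,y):=\chi\Big(\frac{\sin y-q(x)}{\delta}\Big),\qquad \bar p(x):=\frac1{2\pi}\int_0^{2\pi}p(x,y)\,dy\le C\sqrt\delta .
\]
Let $\Psi(x,\cdot)$ be the $2\pi$-periodic solution with mean zero of $\partial_y^2\Psi=\bar p-p$, and let $\zeta_r(x):=r^2\Psi(x,x_l/r)$. For fixed $\delta$ we have $\abs{\zeta_r}_0+\abs{D\zeta_r}_0=O(r)$ and $\abs{D^2\zeta_r}_0=O(1)$. The integral term in $L^v\zeta_r$ is thus bounded by a constant times $\int_E(k^2\wedge rk)\,d\nu$, which tends to $0$. Consequently, uniformly in $(x,v)$,
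\[
L^v\zeta_r(x)=\tfrac12(\sigma\sigma^*)_{ll}(x,v)\big(\bar p(x)-p(x,x_l/r)\big)+o(1)\qquad\text{as }r\to0 .
\]
This is at most $C\sqrt\delta+o(1)$ everywhere. For $v=u$ and small $\delta$, it is at most $-\frac14\min_B\varsigma_l^2+o(1)$ on $B\cap\set{H_{w_r}=0}$. Multiplying $\zeta_r$ by $8/\min_B\varsigma_l^2$, and taking first $\delta$ and then $r$ small, we find $w_r\in\mathcal O_\eps$. This proves density.

Now let $w\in\bigcap_n\mathcal O_{1/n}$ and $\eps\le1/2$. The set $B\cap\set{H_w=0}$ has an open neighborhood with $(u,\eps)$-thin closure. The part of $B\cap\set{G_w=0}$ outside this neighborhood is $u$-thin by Lemma \ref{transversal}, applied to $G_w$. So $B\cap\set{G_w=0}$ is $(u,4\eps)$-thin for every such $\eps$, that is, $u$-thin. Repeating this step with $(G_w,w)$ in place of $(H_w,G_w)$ shows that $B\cap\set{w=0}$ is $u$-thin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
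Choose $n$ with $V_n\le V+\eps$ on $K$. By \eqref{piece}, take $\phi_i\in\Cb^\infty$ within $\eps/n$ of $T_n^{\bar u_i}V_n$ for $i\le n$, and let $g=\min_i\phi_i$. Then $\abs{g-V_n}_0\le\eps/n$, so $\calR^{\bar u_i}\phi_i\le n(\phi_i-g)+\eps$. Put $M=1+\sup_{i,v}\abs{\calR^v\phi_i}_0$.

By dilating a cutoff function, find a closed ball $B$ and a function $0\le\psi\in\Cb^\infty$ with $\psi=0$ on $K$, $\psi=M/c$ outside $B$, and $L^v\psi\le\eps$ for all $v$. Cover $B$ by finitely many compact sets $B_l$ such that $\sigma(\cdot,v_l)\ne0$ on $B_l$ for some $v_l\in U$.

The $n$-tuples with $\phi_i-\phi_j\in\calG_{v_l}$ for all $i\ne j$ and all $l$ form a residual subset of $(\Cb^2)^n$. After a small perturbation our tuple is one of them, and it still satisfies
\[
\calR^{\bar u_i}\phi_i\le n(\phi_i-g)+2\eps,\qquad\abs{\calR^v\phi_i}_0\le M,\qquad g\le V+3\eps\ \text{ on }K .
\]
Apply Lemma \ref{generic} to the sets $B_l\cap\set{\phi_i=\phi_j}$ and take a multiple of the sum of the barriers. This gives $\zeta\in\Cb^2$ with $\abs\zeta_0\le\eps$ and $L^v\zeta\le\eps$ for all $v$, such that $\min_lL^{v_l}\zeta<-M$ on an open set $O$ containing every point of $B$ where two of the $\phi_i$ agree.

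Let $g_\rho=-\rho\log\sum_ie^{-\phi_i/\rho}\le g$ and $p_i=e^{(g_\rho-\phi_i)/\rho}$. Since $g_\rho$ is a concave function of $(\phi_1,\dots,\phi_n)$ with gradient $p$, and $\sum_ip_i\phi_i-g_\rho\le\rho\log n$, we have
\[
\calR^vg_\rho\le\sum_ip_i\calR^v\phi_i+c\rho\log n .
\]
On the compact set $B\setminus O$, the weight of the smallest $\phi_i$ tends to $1$ uniformly as $\rho\to0$. For small $\rho$ we thus have $\calR^vg_\rho\le M+\eps$ everywhere, and $\min_i\calR^{\bar u_i}g_\rho\le3\eps$ on $B\setminus O$. Set
\[
f:=g_\rho+\zeta+\psi+(1+6/c)\eps .
\]
Then $\calR^vf\le-\eps$ holds for every $v$ outside $B$, for some $v=v_l$ at each point of $O$, and for some $v=\bar u_i$ at each point of $B\setminus O$.

Take a smooth partition of unity, constant outside a ball, subordinate to the finitely many open sets $\set{\calR^vf<-\eps/2}$ with $v\in\set{\bar u_i}\cup\set{v_l}$. Mixing it with a small multiple of the uniform weights gives a smooth policy $\kappa$ with $\calR^\kappa f\le0$. Finally $V\le f\le V+(5+6/c)\eps$ on $K$, and $\eps$ is arbitrary.
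\end{proof}

\section{Mixtures of two policies and sliding motions}

From now on $\Lambda=\nu(E)<\infty$. We write $L^u=A^u+J^u$, where $A^u$ is the diffusion operator with drift $\hat b$ and
\[
J^uf(x)=\int_E\set{f(x+\eta(x,u,z))-f(x)}\nu(dz).
\]
Theorem \ref{main} will be deduced from the following gluing result.

\begin{proposition}\label{glue}
Let $\kappa^0,\kappa^1$ be smooth policies, let $\phi_0,\phi_1\in\Cb^2$, and put $g=\phi_0\wedge\phi_1$. Suppose that, for some $\lambda\ge0$,
\[
\calR^{\kappa^a}\phi_a\le\lambda(\phi_a-g),\qquad a=0,1 .
\]
Then $\inf_\kappa\int\calJ^\kappa dm\le\int g\,dm$ for every probability measure $m$, where the infimum is over smooth policies.
\end{proposition}

The natural candidate uses $\kappa^a$ where $\phi_a$ is the smaller function and interpolates in a narrow layer. It can fail if the state remains in a part of the layer from which both policies push away. Shifting the layer by a generic constant does not obviously help, since earlier crossings make the law of the state depend on the shift. The proof occupies this section and most of the next.

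Fix $m$ and $\eps\in(0,1)$. The letter $C$ denotes constants that depend only on the data and on the given $\kappa^a,\phi_a$. Let $u_1,\dots,u_n$ be the points used by either policy. Mix both policies with a small multiple of the uniform weights on these points, so that all their weights exceed some $\kappa_*>0$. Then perturb $\phi_1$ by less than $\eps$ in $\Cb^2$ so that
\[
w:=\phi_1-\phi_0\in\calG_{u_1}\cap\dots\cap\calG_{u_n}.
\]
We keep the same notation for the modified objects. If both changes are small enough, then
\begin{equation}\label{local}
\calR^{\kappa^a}\phi_a\le\eps\quad\text{on }\set{\phi_a=g},\qquad a=0,1 .
\end{equation}
It suffices to prove that $\inf_\kappa\int\calJ^\kappa dm\le\int g\,dm+C\eps$.

For $\vartheta\in[0,1]$, let $L^\vartheta,A^\vartheta,J^\vartheta,h^\vartheta$ correspond to the policy $(1-\vartheta)\kappa^0+\vartheta\kappa^1$, and let $b^\vartheta$ be the drift of $A^\vartheta$. All of these are affine in $\vartheta$. Put $\beta^\vartheta:=\seq{b^\vartheta,Dw}$ and
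\begin{gather*}
Z:=\set{x:\sigma(x,u_i)=0\text{ for all }i},\qquad\Sigma:=Z\cap\set{w=0},\\
P:=\set{\beta^0>\eps/2,\ \beta^1<-\eps/2}.
\end{gather*}
Note that $A^\vartheta w=\beta^\vartheta$ on $Z$. On the open set $P$, the segment $[b^0,b^1]$ contains exactly one vector orthogonal to $Dw$, namely Filippov's sliding field \cite{filippov}
\[
\bar b:=\frac{\beta^0b^1-\beta^1b^0}{(\beta^0-\beta^1)\vee\eps}.
\]
This formula defines a bounded Lipschitz field on $\R^N$. We denote its flow by $\Phi_t$.

A \emph{mixture} is a triple $(X,\Pi,\vartheta)$ on some filtered probability space with the following properties. The process $\Pi$ is Poisson of rate $\Lambda$ for the filtration, and its jump times are again called ticks. The process $\vartheta$ is predictable with values in $[0,1]$. The process $X$ is adapted and c\`adl\`ag, jumps only at ticks, and makes $f(X_t)-\int_0^tL^{\vartheta_s}f(X_s)\,ds$ a martingale for every $f\in\Cb^2$. Between ticks we then have $dX_t=b^{\vartheta_t}(X_t)\,dt+dM_t$, where $M$ is a continuous martingale \cite[Theorem II.2.42]{js}. Its components satisfy $d\seq{M^l}_t\le C\,dt$, and $d\seq{M^l}_t\le C\abs{X_t-x}^2dt$ for every $x\in Z$. The cost of the mixture is $\Exp\int_0^\infty e^{-ct}h^{\vartheta_t}(X_t)\,dt$.

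For mixtures with convergent initial laws, the laws of $(X,\Pi,\int_0^\cdot\vartheta_s\,ds)$ are tight in the joint Skorokhod topology, by Aldous' criterion. Every limit point is the law of a mixture, and the costs converge along the corresponding subsequence. This is because $L^\vartheta f$ and $h^\vartheta$ are bounded, continuous and affine in $\vartheta$.

Given a closed set $Q$, a mixture is \emph{greedy outside $Q$} if, almost surely and for almost every $t$ with $X_t\notin Q$, we have $\vartheta_t=1$ when $w(X_t)<0$ and $\vartheta_t=0$ when $w(X_t)>0$.

Choose $T$ with $e^{-cT}\le\eps$. By the Dambis-Dubins-Schwarz theorem and the H\"older continuity of Brownian paths, there is an integer $\Gamma\ge1$ such that every mixture with initial law $m$ satisfies the following with probability at least $1-\eps$: for all $l$ and all $0\le t\le t'\le T+1$,
\begin{equation}\label{good}
\abs{X_t}\le\Gamma,\qquad\Pi_t\le\Gamma,\qquad|M^l_{t'}-M^l_t|\le\Gamma\big(\langle M^l\rangle_{t'}-\langle M^l\rangle_t\big)^{2/5}.
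\end{equation}
Such paths are called \emph{good}. The set on which losses can occur is the compact set
\[
S:=\set{x\in\Sigma:\ \abs x\le\Gamma,\ \beta^0(x)\ge\eps,\ \beta^1(x)\le-\eps}\subset P .
\]

\begin{lemma}\label{path}
Consider a good path, a number $0<s\le\Gamma^{-5}$, and an interval $I\subset[0,T+1]$ of length at most $s$ on which $X$ is continuous. Suppose that $x\in Z$ and that $\abs{X-x}\le s$ at some time in $I$. Then $\abs{X-x}\le C_0s$ on $I$, where $C_0\ge1$ is a constant. Moreover, for $\varphi\in\Cb^2$ and $t<t'$ in $I$,
\begin{equation}\label{taylor}
\Big|\varphi(X_{t'})-\varphi(X_t)-\int_t^{t'}\seq{b^{\vartheta_r}(x),D\varphi(x)}dr\Big|\le C\Gamma\|\varphi\|_{\Cb^2}\,s^{6/5}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\sup_I\abs{X-x}$. The oscillation of $M$ on $I$ is at most $C\Gamma(\Delta^2s)^{2/5}$. By Young's inequality,
\[
\Delta\le Cs+C\Gamma\Delta^{4/5}s^{2/5}\le Cs+\Delta/2+C\Gamma^5s^2 .
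\]
So $\Delta\le C_0s$, and the oscillation of $M$ is at most $C\Gamma s^{6/5}$. Replacing $\varphi$ by its linearization at $x$, and $b^{\vartheta_r}(X_r)$ by $b^{\vartheta_r}(x)$, produces errors of order $s^2$.
\end{proof}

Only the last bound in \eqref{good} was used. On any bounded interval, almost every path of any mixture satisfies that bound with some random constant. So the lemma also holds almost surely with a random $\Gamma$, and we use it in this form in the next two proofs.

\begin{lemma}\label{slide}
Almost surely, a mixture spends zero time in $\set{w=0}\setminus Z$. If it is greedy outside $Q$, then almost surely the following holds for all $t_0<t_1$. If $X$ is continuous on $[t_0,t_1]$ with values in $P\setminus Q$, and $X_{t_1}\in\Sigma$, then $X_t\in\Sigma$ and $\dot X_t=\bar b(X_t)$ on $[t_0,t_1]$.
\end{lemma}

\begin{proof}
Let $K$ be a compact subset of $\set{w=0,\ \sigma(\cdot,u_i)\ne0}$. By Lemma \ref{generic} it is $(u_i,\delta)$-thin for every $\delta>0$, and the barrier satisfies $L^\vartheta\zeta\le\delta-\kappa_*\one_K$ for all $\vartheta$. Dynkin's formula gives $\kappa_*\Exp\int_0^t\one_K(X_s)\,ds\le(2+t)\delta$. This proves the first assertion.

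Suppose that $X$ is not in $\Sigma$ throughout $[t_0,t_1]$. Since $\Sigma$ is closed, there is $t\in(t_0,t_1]$ such that $X_t\in\Sigma$ while $X_r\notin\Sigma$ for all $r<t$ close to $t$. By the first assertion, $w(X_r)\ne0$ for almost every such $r$. Since the mixture is greedy and $X_t\in Z\cap P$, we have $\sgn(w(X_r))A^{\vartheta_r}w(X_r)\ge\eps/2$ for almost every $r<t$ close to $t$.

By Lemma \ref{path}, the martingale $\int\sgn(w(X))\seq{Dw(X),dM}$ has quadratic variation $O(s^3)$ on $[t-s,t]$. It is a time-changed Brownian motion, so its increment there is $O(s^{6/5})$. Tanaka's formula now gives, for small $s>0$,
\[
0=\abs{w(X_t)}\ge\abs{w(X_{t-s})}+\eps s/2-O(s^{6/5})>0,
\]
a contradiction. Thus $X$ stays in $\Sigma\subset Z$, and $M$ is constant on $[t_0,t_1]$. The velocity $\dot X=b^\vartheta(X)$ is then orthogonal to $Dw(X)$ almost everywhere, so it equals $\bar b(X)$.
\end{proof}

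\begin{lemma}\label{cost}
The cost of a mixture that has initial law $m$ and is greedy outside $Q$ is at most
\[
\int g\,dm+C\eps+C\,\Exp\int_0^\infty e^{-ct}\one_{S\cup Q}(X_t)\,dt .
\]
\end{lemma}

\begin{proof}
We have $g=\phi_0+(w\wedge0)$. Approximate $s\wedge0$ uniformly by smooth concave functions $F_\delta$ with $0\le F_\delta'\le1$ and $F'_\delta\to\one_{(-\infty,0)}$ pointwise. Apply Dynkin's formula to $\phi_0+F_\delta(w)$, discard the non-positive term containing $F''_\delta$, and let $\delta\to0$. The cost is at most $\int g\,dm+\Exp\int_0^\infty e^{-ct}\mathfrak d(X_t,\vartheta_t)\,dt$, where
\[
\mathfrak d(\cdot,\vartheta):=A^\vartheta\phi_0+\one_{\set{w<0}}A^\vartheta w+J^\vartheta g+h^\vartheta-cg,\qquad\abs{\mathfrak d}\le C .
\]
Where $g=\phi_a$ we have $J^ag\le J^a\phi_a$. So \eqref{local} gives $\mathfrak d(\cdot,0)\le\eps$ on $\set{w\ge0}$, $\mathfrak d(\cdot,1)\le\eps$ on $\set{w<0}$, and $\mathfrak d(\cdot,1)\le\eps-\beta^1$ on $\Sigma$. In particular $\mathfrak d(\cdot,\vartheta)\le\eps-\vartheta\beta^1$ on $\Sigma$.

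Almost every $t$ with $X_t\in\Sigma$ is a Lebesgue point of $\vartheta$, is not a tick, and is a non-isolated zero of $w(X)$. At such a time, \eqref{taylor} shows that $w(X)$ has derivative $\beta^{\vartheta_t}(X_t)$, and this derivative must vanish. Hence $-\vartheta_t\beta^1=(1-\vartheta_t)\beta^0$ at $X_t$. This number is at most $\eps$ unless $\beta^1\le-\eps$ and $\beta^0\ge\eps$.

Together with the first part of Lemma \ref{slide}, this shows that $\mathfrak d(X_t,\vartheta_t)\le2\eps$ for almost every $t$ with $X_t\notin S\cup Q$ and $\abs{X_t}\le\Gamma$. By the choice of $T$ and $\Gamma$, the times at which $\abs{X_t}>\Gamma$ contribute at most $C\eps$.
\end{proof}

\section{Gates and proof of the main result}

We now modify the policy on small sets, where the state will be pushed into $\set{w<0}$. Each such modification creates a new repelling surface. We shall offer many possible scales for it and show that, for most of them, the state misses the new surface.

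First we fix two times. Choose $0<\tau_0\le\Gamma^{-5}$ such that, for $\varphi=w$ and $s\le\tau_0$, the right side of \eqref{taylor} is at most $\eps s/8$. Put $n_0:=\lceil T/\tau_0\rceil+\Gamma+1$. Then choose $\tau_1>0$ with
\[
\tau_1\le\tau_0/3,\qquad n_0\tau_1\le\eps,\qquad\Phi_{-t}(S)\subset P\ \text{ for }0\le t\le\tau_1 .
\]
A path \emph{visits an open set $O$ briefly} if $\set{t<T:X_t\in O}$ can be covered by $n_0$ closed intervals of length $\tau_1$. Such paths form a closed set in the Skorokhod topology. To see this, pass to the limit in the intervals: the limiting intervals cover the visits at continuity points, and hence all visits by right-continuity.

\begin{definition}
A \emph{gate} is a pair $(F,\ell)$, with $F\subset\Sigma\cap P$ compact and $\ell\in\Cb^\infty$, of one of the following two kinds.
\begin{enumerate}
\item[(i)] The \emph{rest gate} has $F=\set{x\in S:\bar b(x)=0}$ and $\ell\equiv1$.
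\item[(ii)] A \emph{section} has $\ell=0$, $\seq{b^0,D\ell}>0$ and $\seq{b^1,D\ell}>0$ on $F$.
\end{enumerate}
\end{definition}

The next lemma adapts the usual construction of disjoint cross-sections of a flow, see Bowen and Walters \cite{bw}.

\begin{lemma}\label{section}
Let $K\subset S$ be a compact set on which $\bar b\ne0$. There is a section $(F,\ell)$ with the following property. If $x\in K$ and $\Phi_{-t}(x)\in\Sigma$ for all $t\in[0,\tau_1]$, then $\Phi_{-t}(x)\in F$ for some $t\in(0,\tau_1)$.
\end{lemma}

\begin{proof}
At points of $K$ the segment $[b^0,b^1]$ does not contain $0$, since $\bar b$ is its only element orthogonal to $Dw$. So we can cover $K$ by finitely many compact sets $K_j$, contained in open sets $B_j\subset P$, and find vectors $e_j$ with $\seq{b^0,e_j}>0$ and $\seq{b^1,e_j}>0$ on $B_j$. A \emph{plate} is a compact subset of some $B_j$ lying in a hyperplane orthogonal to $e_j$. The flow is transversal to plates, so an orbit meets a plate at isolated times.

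Suppose that finitely many disjoint plates have been chosen for $K_1,\dots,K_{j-1}$. For $x\in K_j$, pick $t\in(0,\tau_1)$ such that $\Phi_{-t}(x)$ lies in $B_j$ and on none of these plates. Take a small closed disc centered at this point, orthogonal to $e_j$, contained in $B_j$ and disjoint from the earlier plates. By transversality, the backward orbit of every point near $x$ meets the disc at a time in $(0,\tau_1)$. Finitely many such discs serve all of $K_j$. After merging those that lie in the same hyperplane, they form disjoint plates.

At the end, let $F$ be the intersection of $\Sigma$ with the union of all plates. Choose $\ell$ to agree, near each plate, with the affine function that vanishes on it and has gradient $e_j$.
\end{proof}

A \emph{switch} is a function $\theta\in\Cb^\infty$ with values in $[0,1]$ such that $\theta=1$ on $\set{w\le0}$. It is \emph{$\rho$-sharp} if also $\theta=0$ on $\set{w\ge\rho}$. Since $w$ is Lipschitz, $\rho$-sharp switches exist for every $\rho>0$. Let $X^\theta$ be the closed-loop process of the smooth policy $(1-\theta)\kappa^0+\theta\kappa^1$ with initial law $m$. It is a mixture with $\vartheta_t=\theta(X^\theta_{t-})$. We construct all these processes from the same initial point, Brownian motions, ticks, marks and uniform variables.

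For $\zeta\in\Cb^\infty$ with values in $[0,1]$, the function $\theta\oplus\zeta:=1-(1-\theta)(1-\zeta)$ is again a switch. The operation $\oplus$ is commutative and associative.

\begin{lemma}\label{gate}
Let $(F,\ell)$ be a gate, let $d=\dist(\cdot,F)$, and let $\bar r>0$. There are $\rho>0$, radii $r_1,\dots,r_p\in(0,\bar r)$ and functions $\zeta_1,\dots,\zeta_p\in\Cb^\infty$ with values in $[0,1]$ such that
\[
\supp\zeta_j\subset O_j:=\set{\ell>0,\ d<3r_j}
\]
and
\[
\frac1p\sum_{j=1}^p\Prob\big(X^{\theta\oplus\zeta_j}\text{ visits $O_j$ briefly}\big)\ge1-3\eps .
\]
For a section this holds for every switch $\theta$. For the rest gate it holds for every $\rho$-sharp switch $\theta$.
\end{lemma}

\begin{proof}
If $F$ is empty there is nothing to prove. Below, $C'$ denotes constants that may also depend on the gate and on $\eps$, but not on $\theta$ or on the radii.

\emph{Step 1. Episodes and scales.} For the rest gate put $\tau_2=\tau_1$. For a section, let $\alpha>0$ be the minimum of $\seq{b^0,D\ell}\wedge\seq{b^1,D\ell}$ on $F$. Then choose $0<\tau_2\le\tau_1$ such that, for $\varphi=\ell$ and $s\le\tau_2$, the right side of \eqref{taylor} is at most $\alpha s/2$.

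We define the \emph{episodes} $[t_i,t_i')$ of a path as follows. Starting from $t_0'=0$, let $t_i$ be the first time $t\ge t_{i-1}'$ with $\ell(X_t)\ge0$. Let $t_i'$ be the minimum of $t_i+\tau_2$ and the first tick after $t_i$. Outside the episodes we have $\ell(X)<0$. On a good path, at most $q:=\lceil T/\tau_2\rceil+\Gamma+1$ episodes begin before $T$. Fix an integer
\[
p\ge2q\,2^q/\eps .
\]
Take $r_0<\min\set{\bar r,\tau_2/3}$ so small that $\abs w<\eps\tau_1/4$ on $\set{d\le3r_0}$. The radii $r_0>r_1>\dots>r_{p+1}>0$ are chosen in turn, each small enough in terms of the previous one for Steps 2 and 3. Choose $\chi_j,\psi\in\Cb^\infty$ with
\[
\one_{\set{d\le r_j}}\le\chi_j\le\one_{\set{d\le2r_j}},\qquad\one_{\set{\ell\ge2r_{p+1}}}\le\psi\le\one_{\set{\ell\ge r_{p+1}}},
\]
and put $\zeta_j:=\psi\chi_j$. For the rest gate, $\psi\equiv1$. In Steps 2 and 3 we fix $1\le j\le p$ and write $X=X^{\theta\oplus\zeta_j}$. An episode is \emph{far} if $d(X_{t_i})\ge r_{j-1}$, and \emph{near} if $d(X_{t_i})\le r_{j+1}$.

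\emph{Step 2. Far episodes.} We claim that, outside an event of probability at most $\eps$, a good path stays in $\set{d>3r_j}$ during every far episode that begins before $T$.

Consider first a section. Suppose that $\abs{X_t-x}\le3r_j$ for some $x\in F$ and $t\in[t_i,t_i')$. Apply Lemma \ref{path} on $[t_i,t]$ with $s=(t-t_i)\vee3r_j\le\tau_2$. Since $\ell(X_{t_i})\ge0$ and $\ell(x)=0$,
\[
C'r_j\ge\ell(X_t)\ge\alpha(t-t_i)-\alpha s/2 .
\]
Hence $s\le C'r_j$ and $d(X_{t_i})\le C_0s\le C'r_j$. If $r_j/r_{j-1}$ is small, the episode is not far.

Now consider the rest gate. We show that, given $r>0$, there are $r',\rho>0$ with the following property. For every $\rho$-sharp $\theta$, the diffusion \eqref{closed} associated with $\theta$, started in $\set{d\ge r}$, reaches $\set{d\le3r'}$ by time $\tau_2$ with probability at most $\eps/q$.

Suppose not, and take counterexamples with $r',\rho\to0$. By the strong Markov property we may assume that they start on the compact set $\set{d=r}$. Restore the jumps, and note that with probability $e^{-2\Lambda\tau_2}$, independently of the diffusion, there is no tick before $2\tau_2$. Along a subsequence we obtain a mixture that is greedy outside the empty set and starts outside $F$. With positive probability it hits $F$ before its first tick. By Lemma \ref{slide}, it solves $\dot X=\bar b(X)$ just before the first hitting time. This is impossible, because a non-constant solution of a Lipschitz equation cannot reach a zero of the field.

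Apply this with $r=r_{j-1}$, take $r_j\le r'$, and let $\rho$ be the smallest of the $p$ values so obtained. During an episode, $X$ follows the diffusion of $\theta$ until it reaches $\set{d\le3r_j}$. The strong Markov property at $t_1,\dots,t_q$ proves the claim.

\emph{Step 3. Near episodes.} Suppose that the path is good, that $t_i<T$, and that $\abs{X_{t_i}-x}\le r_{j+1}$ with $x\in F$. In this step we only consider $s\le\tau_0$ such that there is no tick in $(t_i,t_i+s]$. Put $s_1:=r_j/C_0\le\tau_2$. We claim that
\begin{equation}\label{descent}
d(X_{t_i+s})\le r_j\ \text{ for }s\le s_1,\qquad w(X_{t_i+s})\le-\eps s/4\ \text{ for }s\ge s_1 .
\end{equation}
The first inequality follows from Lemma \ref{path} if $r_{j+1}\le s_1$. For a section, \eqref{taylor} also gives $\ell(X_{t_i+s})\ge\alpha s/2$ for $r_{j+1}\le s\le\tau_2$. So for both kinds of gate there is $s_0=C'r_{j+1}<s_1$ such that $\zeta_j(X_{t_i+s})=1$, and hence $\vartheta_{t_i+s}=1$, for $s\in[s_0,s_1]$.

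Let $s\ge s_1$, and suppose that $\vartheta=1$ on $[t_i+s_0,t_i+s]$. Since $w(x)=0$ and $\beta^1(x)<-\eps/2$, estimate \eqref{taylor} and the choice of $\tau_0$ give
\[
w(X_{t_i+s})\le C'r_{j+1}-\eps s/2+\eps s/8\le-\eps s/4,
\]
provided $r_{j+1}/r_j$ is small. Every switch equals $1$ where $w\le0$. By continuity of the path, the supposition therefore persists over the whole range of $s$. This proves \eqref{descent}.

We record two consequences. First, during a near episode either $\chi_j=1$ or $\theta=1$ at the current point. So along the path $\theta\oplus\zeta_j$ agrees with $\theta\oplus\psi$, which does not depend on $j$. Second, by the choice of $r_0$, the path is outside $\set{d\le3r_j}$ for $\tau_1\le s\le\tau_0$.

\emph{Step 4. Counting.} For $\pi\in\set{0,1}^q$, construct a process $Y^\pi$ from the same noise by the following rule. If $i\le q$ and $\pi_i=1$, it uses the switch $\theta\oplus\psi$ on $(t_i,t_i']$, where the episodes are those of $Y^\pi$ itself. At all other times it uses $\theta$. These $2^q$ processes do not depend on $j$.

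Call $j$ \emph{critical} if, for some $\pi$, one of the first $q$ episodes of $Y^\pi$ begins at a point where $r_{j+1}<d<r_{j-1}$. A real number lies in at most two of the intervals $(r_{j+1},r_{j-1})$. So for every outcome at most $2q2^q$ indices are critical, and
\[
\frac1p\sum_{j=1}^p\Prob(j\text{ is critical})\le\eps .
\]

Suppose that $j$ is not critical, that the path of $X=X^{\theta\oplus\zeta_j}$ is good, and that the conclusion of Step 2 holds. We show by induction that each episode of $X$ beginning before $T$ is near or far, and that $X$ agrees with one of the $Y^\pi$ up to its start.

Outside the episodes $\zeta_j(X)=0$, so $X$ agrees with every $Y^\pi$ up to $t_1$. If $X=Y^\pi$ up to $t_i<T$, then the $i$th episode is near or far because $j$ is not critical. If it is far, the switch of $X$ agrees along the path with $\theta$ by Step 2, and we set $\pi_i=0$. If it is near, the switch agrees with $\theta\oplus\psi$ by Step 3, and we set $\pi_i=1$. Neither choice affects $Y^\pi$ up to $t_i$. By continuity the switches also agree at the left limits that govern the jumps. Pathwise uniqueness, applied for each fixed $\pi$ up to the first time the two rules differ along $X$, now gives $X=Y^\pi$ up to $t_{i+1}$.

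It follows that every visit to $O_j$ before $T$ occurs in a near episode. Let $t$ be the start of the first near episode, and let $t^*$ be the minimum of $t+\tau_0$ and the first tick after $t$. By Step 3, all visits to $\set{d\le3r_j}$ during $[t,t^*)$ lie in $[t,t+\tau_1]$. In particular, every near episode that begins in $[t,t^*)$ ends by $t^*$, since $2\tau_1<\tau_0$. Repeat the argument from $t^*$. At most $n_0$ repetitions begin before $T$, so $X$ visits $O_j$ briefly. Each of the three excluded events has average probability at most $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{glue}]
Apply Lemma \ref{gate} to the rest gate, obtaining $\rho$ and pairs $(\zeta_j,O_j)$. The field $\bar b$ does not vanish on the compact set $K:=S\setminus\bigcap_jO_j$. Let $(F,\ell)$ be the section given by Lemma \ref{section} for this $K$. Apply Lemma \ref{gate} to it, with $\bar r$ so small that the resulting pairs $(\zeta_l',O_l')$ satisfy $\abs w<\rho$ on $O_l'$.

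For $\delta\le\rho$ let $\theta_\delta$ be a $\delta$-sharp switch. Then $\theta_\delta\oplus\zeta_l'$ is $\rho$-sharp for each $l$, and $\theta_\delta\oplus\zeta_j$ is a switch for each $j$. Averaging over both indices, we find $(j,l)$ such that the process with switch $\theta_\delta\oplus\zeta_j\oplus\zeta_l'$ visits both $O_j$ and $O_l'$ briefly with probability at least $1-6\eps$.

Let $\delta\to0$ along a sequence on which $(j,l)$ is constant and the laws converge. The limit is a mixture that is greedy outside
\[
Q:=\supp\zeta_j\cup\supp\zeta_l'\subset O_j\cup O_l',
\]
and its cost is a limit of costs of smooth policies. With probability at least $1-7\eps$, its path is good and visits both sets briefly. Consider such a path, for which Lemma \ref{slide} also holds. Let $\mathcal T$ be the union of $\set0$, the ticks before $T$, and the $2n_0$ covering intervals.

We claim that $[t-\tau_1,t]$ meets $\mathcal T$ whenever $t<T$ and $X_t\in S\cup Q$. Suppose not. Then $t>\tau_1$, and on $[t-\tau_1,t]$ the path is continuous and avoids $O_j\cup O_l'$. In particular $X_t\in K$. The backward orbit of $X_t$ stays in the open set $P$ for a time $\tau_1$. So Lemma \ref{slide} and a continuation argument give
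\[
X_{t-s}=\Phi_{-s}(X_t)\in\Sigma\qquad\text{for }0\le s\le\tau_1 .
\]
By Lemma \ref{section}, $X_{t-s}\in F$ for some $s\in(0,\tau_1)$. Since $\seq{\bar b,D\ell}>0$ on $F$, the path is in $O_l'$ immediately afterwards. This contradiction proves the claim.

The time spent in $S\cup Q$ before $T$ is therefore at most $2\tau_1(2n_0+\Gamma+1)\le6\eps$. Hence
\[
\Exp\int_0^\infty e^{-ct}\one_{S\cup Q}(X_t)\,dt\le6\eps+8\eps/c .
\]
By Lemma \ref{cost}, the cost of the limit is at most $\int g\,dm+C\eps$.
\end{proof}

One more lemma allows us to use the glued policy as an input for further gluing.

\begin{lemma}\label{linear}
For a smooth policy $\kappa$, the function $\calJ^\kappa$ is a uniform limit of functions $f\in\Cb^\infty$ with $\calR^\kappa f\le0$.
\end{lemma}

\begin{proof}
Let $R$ be the resolvent at $c+\Lambda$ of the diffusion \eqref{closed}, and put $Bf:=J^\kappa f+\Lambda f$. Both operators preserve BUC, and their norms are at most $(c+\Lambda)^{-1}$ and $\Lambda$ respectively. Conditioning on the first tick gives $\calJ^\kappa=R(h^\kappa+B\calJ^\kappa)$, so $\calJ^\kappa\in{\rm BUC}$ by the contraction principle.

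Apply Lemma \ref{krylov} to this diffusion, with discount $c+\Lambda$ and cost $h^\kappa+B\calJ^\kappa$. For every $\delta>0$ it gives $\phi\in\Cb^\infty$ with $\abs{\phi-\calJ^\kappa}_0\le\delta$ and
\[
A^\kappa\phi+h^\kappa+B\calJ^\kappa-(c+\Lambda)\phi\le0 .
\]
Then $\calR^\kappa\phi\le\Lambda\delta$, and we take $f=\phi+\Lambda\delta/c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\overline V:=\inf_\kappa\calJ^\kappa$. The functions $\calJ^\kappa$ are continuous and uniformly bounded, so $\overline V$ is the infimum of countably many of them. We first show that, for every probability measure $m$,
\begin{equation}\label{directed}
\inf_\kappa\int\calJ^\kappa dm=\int\overline V\,dm .
\end{equation}
Call the left side $a$. By Lemma \ref{linear} and Proposition \ref{glue} with $\lambda=0$, we have $a\le\int\calJ^\kappa\wedge\calJ^{\kappa'}dm$ for any two smooth policies. Choose policies $\kappa^{(n)}$ with $\int\calJ^{\kappa^{(n)}}dm\le a+2^{-n}$. For every $\kappa'$ we get
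\[
\int\big(\calJ^{\kappa^{(n)}}-\calJ^{\kappa'}\big)^+dm\le2^{-n}.
\]
Thus $\limsup_n\calJ^{\kappa^{(n)}}\le\calJ^{\kappa'}$ holds $m$-almost everywhere, and the same is then true with $\overline V$ on the right. Fatou's lemma gives $a\le\int\overline V\,dm$. The reverse inequality is clear.

Next we show that $\overline V\le T^u_\lambda\overline V$ for all $u\in U$ and $\lambda>0$. Fix $x$ and $\delta>0$. As a function of $g$, the number $T^u_\lambda g(x)$ is a constant plus $\frac\lambda{c+\lambda}\int g\,dm'$, for some probability measure $m'$. By \eqref{directed} for $m'$ and Lemma \ref{linear}, there are a smooth policy $\kappa^0$ and $\phi_0\in\Cb^\infty$ with
\[
\calR^{\kappa^0}\phi_0\le0,\qquad T^u_\lambda\phi_0(x)\le T_\lambda^u\overline V(x)+\delta .
\]
By \eqref{piece} there is $\phi_1\in\Cb^\infty$ within $\delta$ of $T^u_\lambda\phi_0$ such that $\calR^u\phi_1\le\lambda(\phi_1-\phi_0)$. Proposition \ref{glue} applies, with $\kappa^1$ the constant policy $u$ and with the initial law concentrated at $x$. It yields
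\[
\overline V(x)\le\phi_1(x)\le T^u_\lambda\overline V(x)+2\delta .
\]

Hence $\overline V\le\min_{i\le n}T_n^{\bar u_i}\overline V$, and iteration gives $\overline V\le V_n$ for every $n$. By Lemma \ref{poisson}, $\overline V\le V$. On the other hand $\calJ^\kappa\ge V$ by \eqref{weak}, so $\overline V=V$. The first assertion of the theorem now follows from \eqref{directed} and Lemma \ref{linear}. The second follows from the first, Lemma \ref{krylov}, and the comparison stated after that lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{hull}]
The set $\calM(m)$ is convex and weakly closed, and its elements have mass $1/c$. Testing \eqref{lp} with dilated cutoff functions shows that it is tight, hence compact. Suppose that some $\mu\in\calM(m)$ lies outside the closed convex hull of the $\gamma^{m,\kappa}$. Then there is a bounded continuous $h$ with $\int h\,d\mu<\inf_\kappa\int h\,d\gamma^{m,\kappa}$, and by tightness we may take $h$ Lipschitz. For this running cost, the right side equals $\int V\,dm$ by Theorem \ref{main}. This contradicts \eqref{weak}. The statement about extreme points follows from Milman's converse to the Krein-Milman theorem.
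\end{proof}

\end{document}
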